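# An Approximation Scheme for Feedback Arc Sets on Orientable Surfaces of Fixed Genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum-cost feedback arc set of a planar digraph can be found in polynomial time, because it is a minimum-cost dijoin of the dual. On the torus this correspondence fails, and the linear program for the problem has an integrality gap. We give a polynomial-time approximation scheme for minimum-cost feedback arc set, with arbitrary nonnegative costs, on every fixed orientable surface. The best published ratio for genus $g$ is $O(g)$. The scheme follows from a theorem on vertex deletion. For fixed $g$ and $\epsilon$ we find a vertex set whose removal leaves only planar strong components, such that its cost plus the *fractional* optimum of the remainder is at most $1+\epsilon$ times the minimum cost of a feedback vertex set. The flatness theorem, applied to homology classes, reduces the task to a dijoin-like problem with a constant number of prescribed paths. A recursive dynamic program approximates that problem. The exponent of the running time depends on $g$ and $\epsilon$.

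## 1. Introduction

A *feedback arc set* of a digraph is a set of edges meeting every directed cycle. A *feedback vertex set* is a set of vertices with the same property. In general digraphs both minimization problems can be approximated within $O(\log n\log\log n)$ [Se, ENSS], and no constant ratio is possible under the Unique Games Conjecture [G+].

Planar feedback arc set is much easier. Duality turns directed cycles into directed cuts, and the Lucchesi–Younger Theorem [LY] shows that the covering linear program is integral. Frank [F] solves the problem combinatorially. Gabow's cost-scaling framework for submodular flows [Ga] solves it in time $O(n^{5/2}\log(nN))$, for $n$ vertices and integral costs at most $N$.

These methods stop at the plane. Orient a perfect matching of $K_{3,3}$ from one side to the other, and orient the remaining edges back. This digraph embeds in the torus. Its smallest feedback arc set has two edges, while the linear program has value $3/2$ (see [GJR]). We show that the planar result nevertheless extends to every fixed orientable surface, up to an arbitrarily small error. Throughout, *genus* means orientable genus, and costs are nonnegative integers written in binary.

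**Theorem 1.1.** For every fixed $g$ and $\epsilon>0$, a deterministic polynomial-time algorithm finds a feedback arc set of cost at most $1+\epsilon$ times the minimum in any digraph of genus at most $g$.

This is a consequence of a statement about vertex costs $c$. Let $\tau(D)$ be the minimum cost of a feedback vertex set of $D$. Let $\tau^*(D)$ be the minimum of $c\cdot y$ over nonnegative vertex functions $y$ that sum to at least 1 on each directed cycle.

**Theorem 1.2.** For every fixed $g$ and $\epsilon>0$, a deterministic polynomial-time algorithm, given a digraph $D$ of genus at most $g$, finds a vertex set $F$ such that every strong component of $D-F$ is planar and
$$c(F)+\tau^*(D-F)\le(1+\epsilon)\,\tau(D).$$

Thus any planar algorithm whose guarantee is relative to the linear program carries over to fixed genus. For feedback vertex set, the planar algorithm of Berman and Yaroslavtsev [BY], which refines [GW], then gives ratio $2.4+\epsilon$.

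The closest earlier result is Sun's $O(g)$-approximation for feedback vertex set [Su], which also covers feedback arc set. Our algorithms are polynomial only for fixed $g$ and $\epsilon$, and the exponent grows very quickly with $g$ and $1/\epsilon$. We do not treat nonorientable surfaces. We also do not decide whether feedback arc set on a fixed surface can be solved exactly in polynomial time.

On a surface, a solution must do more than make the dual strongly connected. It must also give the dual closed walks running in every direction of homology. Our proof has two parts.

The first part replaces the condition on homology by a constant number of prescribed paths. The flatness theorem shows that either some pair of opposite directions can be supplied cheaply, or there is a large fractional packing of cycles in every class of a basis. In the second case some members of the packings meet an optimum solution only a constant number of times, and we guess these intersections. A dual path may cross such a member arbitrarily often in its free direction. We therefore keep track only of pairs of circulations whose crossings cancel.

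The second part approximates the resulting problem. If a prescribed path is cheap we buy it. Otherwise its shortest-path potential gives a chain of directed cuts, and dynamic programming along the chain guesses a constant fraction of an optimum solution.

The second part adapts the recursive dynamic program of Traub, Vygen and Zenklusen for Path TSP [TVZ], which descends from [B+]. Solving linear programs at the leaves of such a dynamic program is an idea of [Z, NZ]. Our setting has an additional difficulty: unboundedly many free arcs cross each cut, and connectivity is needed in both directions. The homological treatment of flows follows [CEN]. Schrijver [Sc93] applied the geometry of numbers to graphs on the torus, and recursion along flat directions is Lenstra's method [L]. Sheng and Xiao [SX] also model vertex deletion by groups of reverse arcs in the dual.

Section 2 sets up the duality and states the Main Routine. Section 3 proves the facts about homology classes that it uses. Section 4 proves the routine correct. Section 5 solves the problem with prescribed paths. Section 6 derives the theorems.

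We use the following notation. For a vector $x$, $x(W)$ is the sum of its entries on $W$, and $\operatorname{neg}(x)=\max\{-x,0\}$ entrywise. The incidence vector of $F$ is $1_F$, and $\infty\cdot0=0$. The *potential difference* of a node function $\pi$ assigns $\pi(w)-\pi(u)$ to each edge $uw$. A *constant* depends only on the parameters held fixed. To *guess* an object means to try each of polynomially many possibilities.

## 2. Feedback sets on a surface

This section describes the dual graph, defines the routing problem, and gives the Main Routine.

We treat each connected component of $D$ separately. So assume that $D$ is connected and cellularly embedded in an orientable surface of genus at most $g$; such an embedding can be computed [M]. Let $d$ be twice the genus of this surface. If $d=0$, Theorem 1.2 holds with $F=\emptyset$. If $\tau(D)=0$, it holds with $F$ the set of vertices of cost 0. So assume that $d$ and $\tau=\tau(D)$ are positive.

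### 2.1. The dual graph

Form $D'$ by expanding each vertex of $D$ into a small counterclockwise directed cycle, its *ring*, which has one node for each incident edge-end. Let $G$ be the dual of $D'$, with each edge directed from left to right. Identify the edge sets of $G$ and $D'$, and call this set $E$.

The nodes of $G$ are the faces and the vertices of $D$. Each edge of $D$ gives a *cross edge* between two faces. Each corner of a face $f$ at a vertex $v$ gives a *spoke* from $v$ to $f$. The cross edges, taken undirected, connect all faces. For a vertex set $F$, let $G_F$ be $G$ together with the reversals of all spokes at $F$.

A *circulation* is a real vector on $E$, of arbitrary signs, that obeys flow conservation in $G$. A *cocirculation* obeys conservation in $D'$. Each has a homology *class* $[\,\cdot\,]\in\mathbf R^d$, which depends on it linearly. A tree-cotree decomposition [E] gives coordinates with the following standard properties (see [CEN, H]). Here $\xi$ is a circulation and $\phi$ a cocirculation.

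- **(H1)** $\xi\cdot\phi=[\xi]\cdot[\phi]$.
- **(H2)** The classes of integral circulations form exactly $\mathbf Z^d$, and so do the classes of integral cocirculations.
- **(H3)** $[\phi]=0$ iff $\phi$ is a potential difference in $G$. Likewise $[\xi]=0$ iff $\xi$ is a potential difference in $D'$.
- **(H4)** Suppose the classes of circulations $\zeta_1,\dots,\zeta_d$ span $\mathbf R^d$, and $[\xi]\ne0$. Then the support of $\xi$ shares a node with the support of some $\zeta_j$.

Property (H4) holds because the intersection form is nondegenerate.

Let $\hat\phi(v)$ be the largest value of $\phi$ on a spoke at $v$.

**Lemma 2.1.** Let $x$ be a circulation or cocirculation with integral class. There are integral vectors $x_\theta$, $0\le\theta<1$, of the same kind and class, with $x_\theta(e)\in\{\lfloor x(e)\rfloor,\lceil x(e)\rceil\}$ for all $e$. For uniformly random $\theta$, the means of $x_\theta$ and $\operatorname{neg}(x_\theta)$ are $x$ and $\operatorname{neg}(x)$. For a cocirculation, the mean of $\hat x_\theta(v)$ is $\hat x(v)$. There are $O(|E|)$ distinct vectors $x_\theta$, and for rational $x$ they can be listed in polynomial time.

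**Proof.** By (H2) and (H3), $x$ is an integral vector $x'$ of the same kind and class plus the potential difference of some $\pi$ in the other graph. Set
$$x_\theta(uw)=x'(uw)+\lfloor\pi(w)+\theta\rfloor-\lfloor\pi(u)+\theta\rfloor=\lfloor x(uw)+\theta_u\rfloor,$$
where $\theta_u$ is the fractional part of $\pi(u)+\theta$. Each $\theta_u$ is uniform in $[0,1)$, and rounding never reverses a sign. For a cocirculation, all spokes at $v$ use the same offset $\theta_v$. The claims follow. ∎

We call the vectors $x_\theta$ the *roundings* of $x$.

**Lemma 2.2.** Let $F$ be a feedback vertex set. A nonnegative cocirculation that vanishes on the spokes at $F$ vanishes on all cross edges and has class 0.

**Proof.** Its values on the cross edges form a nonnegative conserved flow in $D$. Conservation at the ring nodes shows that this flow avoids $F$. Since $D-F$ is acyclic, the flow is zero. The cocirculation is then constant on each ring, so it is a potential difference in $G$. ∎

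### 2.2. The routing problem

Consider a set $U$ of *points* and a set of *items* with costs $c$. A *network* consists of arcs on $U$ and, for each item, a subset of $U$ called its *clique*. Write $N\supseteq N'$ if the arc set and each clique of $N$ contain those of $N'$.

For an item set $F$, an *$F$-step* follows an arc, or moves between two points in the clique of an item of $F$. An *$F$-path* is a sequence of consecutive $F$-steps. A set $W$ *splits* an item if the item's clique meets both $W$ and its complement.

An instance of the *routing problem* has networks $N_1\supseteq\dots\supseteq N_{q+1}$, pairs of points $(f_i,f'_i)$ for $i\le q$, and sets $A,Z\subseteq U$. A *solution* is an item set $F$ and a nonnegative item function $y$ satisfying two conditions.

- **(R1)** For each $i\le q$, $N_i$ has an $F$-path from $f_i$ to $f'_i$.
- **(R2)** Suppose a nonempty set $W\subseteq U$ misses $A$ and is entered by no arc of $N_{q+1}$, or misses $Z$ and is left by no arc of $N_{q+1}$. Then $y+1_F$ sums to at least 1 over the items that $W$ splits in $N_{q+1}$.

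The solution costs $c(F)+c\cdot y$, and it is *integral* if $y=0$. When the cliques are the edges of a digraph and $A=Z$ is one point, (R2) is the linear program for dijoins. Theorem 5.1 finds, for constant $q$, a solution that costs little more than the best integral one.

In our application the points are the faces of $D$ and the items are its vertices. For $H\subseteq E$ define a network $N(H)$ as follows. Its arcs are the cross edges outside $H$. The clique of $v$ consists of the faces joined to $v$ by a spoke outside $H$. The $F$-paths of $N(H)$ correspond to the directed walks between faces in $G_F$ that avoid $H$, a step being one cross edge or two spokes.

### 2.3. The Main Routine

Give each spoke at $v$ the cost $c(v)$, and each cross edge the cost $\infty$. For a circulation put $\operatorname{cost}(\xi)=c\cdot\operatorname{neg}(\xi)$. An *$F$-circulation* is one that is negative only on spokes at $F$.

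Let $L\ne0$ be a rational subspace of $\mathbf R^d$. A circulation $\xi$ *realizes* a linear function $h$ on $L$ if $[\xi]\cdot\gamma=h(\gamma)$ for all $\gamma\in L$. A *barrier* for $L$ is a triple $(h,\xi^+,\xi^-)$, where $h$ is a nonzero linear function on $L$ that is integral on $L\cap\mathbf Z^d$, and $\xi^\pm$ realizes $\pm h$.

Let $\omega$ be the constant of the flatness theorem, stated in Section 3. Assume that $\epsilon\le1$ is rational, and let $\Omega$ be the power of two with $\tau\le\Omega<2\tau$. Put
$$\delta=\frac{\epsilon}{32d\omega},\qquad t=\delta\Omega,\qquad K=\Big\lceil\frac{16\cdot3^d\omega}{\delta}\Big\rceil,\qquad p=2d^2K.$$
A cocirculation $\phi$ is *heavy* if $0\le\phi\le c/t$ and $[\phi]$ is integral. The subspace $L$ is *expensive* if it is spanned by classes of heavy cocirculations. Otherwise it is *cheap*.

The *Main Routine* guesses $\Omega$ and executes four steps. If an operation is impossible for some guess, that guess is discarded.

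*Flag Step.* Set $L_1=\mathbf R^d$. For $j=1,\dots,d$, obtain a function $h_j$ on $L_j$ as follows, and let $L_{j+1}$ be its kernel. Call $j$ cheap or expensive according as $L_j$ is.

- If $j$ is cheap, compute a barrier $(h_j,\xi_j^+,\xi_j^-)$ and a set of faces $T_j$ by Lemma 3.2.
- If $j$ is expensive, compute heavy cocirculations whose classes form a basis of $L_j$. Guess a rounding of each, and call these roundings the *cuts of index $j$*. Guess the values of $h_j$ on the basis, as integers of magnitude at most $4\omega/\delta$. Require $h_j$ to be nonzero and integral on $L_j\cap\mathbf Z^d$.

Let $H_j$ be the union of the supports of all cuts of index at least $j$.

*Interface Step.* Guess a set $S$ of at most $p$ vertices. For each expensive $j$ and each sign, guess a list of at most $p$ pairs of faces and an integral vector $\beta_j^\pm$ on $E$. This vector must have $\|\beta_j^\pm\|_1\le2p$, be nonnegative on cross edges, and vanish on spokes not at $S$.

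Let the set $T$ of *terminals* consist of one arbitrary face, the sets $T_j$, the faces in the lists, the faces on the supports of the $\beta_j^\pm$, and one face at each vertex of $S$.

*Route Step.* Form a routing problem with costs $c$, except that the vertices of $S$ cost 0.

- The first pairs join the terminals in a cycle, and use $N(\emptyset)$.
- Next come the listed pairs of each expensive $j$, in decreasing order of $j$. They use $N(H_j)$.
- The last network is $N(H_1)$.
- Both $A$ and $Z$ contain $T$ and all faces at vertices of $S$. In addition $A$ contains the heads, and $Z$ the tails, of the cross edges in $H_1$.

Find a solution $(F,y)$ by Theorem 5.1 with accuracy $\epsilon/4$. Add $S$ to $F$.

*Complete Step.* For $j=1,\dots,d$ and each sign, construct a circulation $\zeta_j^\pm$. If $j$ is expensive, add to $\beta_j^\pm$ the walks that the Route Step provides for its list. If $j$ is cheap, apply Lemma 3.3 to $\xi_j^\pm$ and $\zeta_1^+,\dots,\zeta_{j-1}^+$, and enlarge $F$ accordingly. Output $F$ as a candidate. ∎

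The number of guesses is polynomial, and each routing problem has a constant number of pairs.

## 3. Barriers

This section shows that barriers of small cost exist and can be made integral. We use two classical results.

*Flatness theorem* (Khinchine; see [KL]). There is an integer $\omega\ge1$, depending only on $d$, with this property. Let $\Lambda$ be a lattice of rank between 1 and $d$. Let $R$ be a compact convex set in its span that misses a translate of $\Lambda$ in that span. Then some nonzero linear function on the span, integral on $\Lambda$, varies by at most $\omega$ on $R$.

*Lenstra's theorem* [L]. A mixed integer linear program with a fixed number of integer variables can be solved in polynomial time.

**Lemma 3.1.** Let $u:E\to[0,\infty]$ be finite on the spokes at some feedback vertex set. Let
$$R=L\cap\{[\phi]\mid \phi\text{ a cocirculation},\ 0\le\phi\le u\}.$$
If the integral points of $R$ do not span $L$, then $L$ has a barrier with
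$$u\cdot\operatorname{neg}(\xi^+)+u\cdot\operatorname{neg}(\xi^-)\le2\omega .$$

**Proof.** The cocirculations between 0 and $u$ form a polyhedron. By Lemma 2.2, each of its recession directions has class 0. So $R$ is a polytope.

Put $\Lambda=L\cap\mathbf Z^d$. Some surjective homomorphism $\Lambda\to\mathbf Z$ vanishes on the integral points of $R$. Choose $\gamma\in\Lambda$ with image 1. Then $R$ misses $\gamma+2\Lambda$. The flatness theorem, applied to $R/2$, gives a nonzero $h$ that is integral on $\Lambda$ and satisfies $\max_Rh+\max_R(-h)\le2\omega$.

By linear programming duality, $\max_R(-h)$ equals the minimum of $u\cdot\operatorname{neg}(\xi)$ over the vectors $\xi$ such that $\xi\cdot\phi=h([\phi])$ for every cocirculation $\phi$ with class in $L$. Such a $\xi$ is orthogonal to all potential differences in $G$, so it is a circulation. It realizes $h$ by (H1) and (H2). Take a minimizer as $\xi^+$, and obtain $\xi^-$ from $-h$ in the same way. ∎

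**Lemma 3.2.** Let $L\ne0$ be a rational subspace.

(a) In polynomial time we can decide whether $L$ is expensive, and if so find heavy cocirculations whose classes form a basis of $L$.

(b) If $L$ is cheap, in polynomial time we can find a barrier with $\operatorname{cost}(\xi^+)+\operatorname{cost}(\xi^-)\le2\omega t$. We also get at most $2d$ faces meeting every undirected cycle that lies in the support of $\xi^+$ or in the support of $\xi^-$.

(c) Let $F^*$ be an optimum feedback vertex set. Then $L$ has a barrier of $F^*$-circulations with $\operatorname{cost}(\xi^+)+\operatorname{cost}(\xi^-)\le4\omega\Omega$.

**Proof.** (a) Take integral linear functions whose common kernel is the span of the classes found so far. For each function, ask for a heavy cocirculation with class in $L$ on which it is at least 1, and for one on which it is at most $-1$. These are mixed integer programs with $d$ integer variables. Repeat until all are infeasible.

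(b) The barrier exists by Lemma 3.1 with $u=c/t$. Exchanging $\xi^+$ and $\xi^-$ if necessary, we may assume that $h\ge1$ on some member of a given basis of $L\cap\mathbf Z^d$. So at most $d$ mixed integer programs find a barrier of the stated cost.

Suppose the support of $\xi=\xi^\pm$ has more than $d$ independent cycles. Then it carries a nonzero circulation $\eta$ of class 0. The cost of $\xi+a\eta$ is nonnegative, and is affine in $a$ until an entry of the support vanishes. So in one of the two directions an entry vanishes without an increase in cost. Repeat until at most $d$ edges of the support lie outside a spanning forest. Every edge of $G$ has a face as an end, and we select one such end for each of these edges.

(c) Let $u=c/(2\Omega)$ on the spokes at $F^*$, and $u=\infty$ elsewhere. Suppose a cocirculation $\phi$ with $0\le\phi\le u$ has integral class. The nonnegative integer $\sum_{v\in F^*}\hat\phi_\theta(v)$ has mean at most $1/2$, so it is 0 for some $\theta$. Lemma 2.2 gives $[\phi]=0$. Now apply Lemma 3.1. ∎

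A barrier for a proper subspace may be fractional. We round it with the help of the earlier barriers.

**Lemma 3.3.** For each $i<j$, let $\zeta_i$ be an integral $F$-circulation realizing $h_i$ on $L_i$. Let $\xi$ have finite cost and realize $h_j$ or $-h_j$ on $L_j$. Then there are $F'\supseteq F$ and an integral $F'$-circulation $\zeta$ realizing the same function, such that:

(i) $c(F'-F)\le2\operatorname{cost}(\xi)$, and $F'=F$ if $\xi$ is an $F$-circulation;

(ii) $\operatorname{cost}(\zeta)\le2\big(\operatorname{cost}(\xi)+\sum_{i<j}\operatorname{cost}(\zeta_i)\big)$;

(iii) the support of $\zeta$ lies in the union of the supports of $\xi$ and the $\zeta_i$.

For rational $\xi$ they can be found in polynomial time.

**Proof.** The lattice $L_j\cap\mathbf Z^d$ is a direct summand of $\mathbf Z^d$. So some $z\in\mathbf Z^d$ makes $z-[\xi]$ orthogonal to $L_j$. By induction, $L_j$ is the orthogonal complement of $[\zeta_1],\dots,[\zeta_{j-1}]$. Hence $z-[\xi]=\sum a_i[\zeta_i]$ for some reals $a_i$, and
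$$x=\xi+\sum_{i<j}(a_i-\lfloor a_i\rfloor)\,\zeta_i$$
has integral class. It realizes the same function as $\xi$ on $L_j$.

Let $\zeta$ be a rounding of $x$. Form $F'$ by adding to $F$ every vertex having a spoke on which $\zeta$ is negative. This gives (iii) and the second part of (i).

Consider two random quantities: $\operatorname{cost}(x_\theta)$, and the part of it contributed by spokes not at $F$. The first has mean at most $\operatorname{cost}(\xi)+\sum\operatorname{cost}(\zeta_i)$. The second has mean at most $\operatorname{cost}(\xi)$, and it bounds $c(F'-F)$. Some rounding makes each quantity at most twice its mean. Choose that rounding. ∎

## 4. The reduction to routing

This section shows that one choice of guesses produces a routing problem with a cheap integral solution. It then shows that, for this choice, every solution of the routing problem leads to a good candidate.

**Lemma 4.1.** There are guesses and a vertex set $F^\circ\supseteq S$ with the following properties.

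(a) $c(F^\circ)\le\tau+4d\omega t$, and $F^\circ$ is an integral solution of the routing problem.

(b) Let $j$ be expensive. Adding to $\beta_j^\pm$ one walk for each pair in its list, all avoiding $H_j$, gives a circulation that realizes $\pm h_j$ on $L_j$.

**Proof.** Guess $\Omega$ correctly, and fix an optimum feedback vertex set $F^*$. For expensive $j$, take $(h_j,\xi_j^+,\xi_j^-)$ from Lemma 3.2(c). If $\phi$ is heavy with class in $L_j$, then
$$\mp h_j([\phi])=-\xi_j^\pm\cdot\phi\le\operatorname{cost}(\xi_j^\pm)/t\le4\omega/\delta .$$
So $h_j$ is a permitted guess. This fixes all the subspaces, since they do not depend on the choice of cuts.

Starting from $F^*$, apply Lemma 3.3 to $\xi_1^\pm,\dots,\xi_d^\pm$ in order. We get a set $F^\circ\supseteq F^*$ and integral $F^\circ$-circulations $\eta_j^\pm$ realizing $\pm h_j$. Only cheap indices add vertices, so $c(F^\circ)\le\tau+4d\omega t$. Induction with (ii) gives $\operatorname{cost}(\eta_j^\pm)\le3^j\cdot4\omega\Omega$. Therefore
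$$c(F^\circ)+\sum_{j,\pm}\operatorname{cost}(\eta_j^\pm)\le16\cdot3^d\omega\Omega\le Kt .$$
By Lemma 2.1, every heavy cocirculation has a rounding $\psi$ with
$$\sum_{v\in F^\circ}\hat\psi(v)+\sum_{j,\pm}\psi\cdot\operatorname{neg}(\eta_j^\pm)\le K. \tag{1}$$
Guess such roundings as the cuts. There are at most $d^2$ cuts, and they are nonnegative and integral. Let $S$ consist of the vertices of $F^\circ$ that have a spoke in $H_1$. By (1), $|S|\le p$.

Fix an expensive $j$. A cut $\psi$ of index at least $j$ has class in $L_j$, so $(\eta_j^++\eta_j^-)\cdot\psi=0$. Together with (1) this gives
$$(|\eta_j^+|+|\eta_j^-|)\cdot\psi=2\big(\operatorname{neg}(\eta_j^+)+\operatorname{neg}(\eta_j^-)\big)\cdot\psi\le2K .$$
Hence $|\eta_j^\pm|$ sums to at most $p$ on $H_j$.

The classes of the cuts of index $j$ span $L_j$. So by (H1), a circulation avoiding $H_j$ realizes 0 on $L_j$. Decompose $\eta_j^\pm$, without cancellation, into directed cycles of $G_{F^\circ}$, and discard the cycles that avoid $H_j$. What remains still realizes $\pm h_j$.

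Read the remaining cycles as sequences of steps from face to face. At most $p$ steps use an edge of $H_j$. Let $\beta_j^\pm$ be their sum. Each is a cross edge or passes through a vertex of $S$, so this is a permitted guess. The other steps form at most $p$ $F^\circ$-paths of $N(H_j)$, and we guess their pairs of ends as the list. Replacing these paths by other walks that avoid $H_j$ changes the sum by a circulation avoiding $H_j$. This proves (b). It also proves (R1) for the listed pairs.

Next let $W$ be the set of nodes reachable in $G_{F^\circ}$ from some fixed face. The potential difference of $1_W$ is nonnegative and vanishes on the spokes at $F^\circ$. By Lemma 2.2 it vanishes on the cross edges, so $W$ contains every face. This proves (R1) for the terminal pairs.

Finally take a walk in $G_{F^\circ}$ from a terminal to any face $f$. The part after its last step using $H_1$, or the whole walk if there is no such step, is an $F^\circ$-path of $N(H_1)$ from $A$ to $f$. In the same way there is such a path from $f$ to $Z$. This proves (R2). ∎

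**Lemma 4.2.** For the guesses of Lemma 4.1, let $y$ be the function from the Route Step and let $F$ be the candidate. Every strong component of $D-F$ is planar, and $y$ sums to at least 1 on every directed cycle of $D-F$.

**Proof.** By Lemmas 4.1(b) and 3.3, each $\zeta_j^\pm$ is an integral $F$-circulation realizing $\pm h_j$ on $L_j$. Since $L_{d+1}=0$, the classes $[\zeta_j^+]$ span $\mathbf R^d$.

The terminals lie in one strong component $M$ of $G_F$. This component also contains $S$ and all faces at vertices of $S$. We claim that it contains the support of every $\zeta_j^\pm$.

For expensive $j$, the support of $\beta_j^\pm$ lies on $T\cup S$, and the added walks join terminals. For cheap $j$, decompose $\zeta_j^\pm$ without cancellation into directed cycles of $G_F$. By Lemma 3.3(iii), each cycle lies in the support of $\xi_j^\pm$ or shares an edge with an earlier $\zeta_i^+$. In the first case it meets $T_j$. In the second it meets $M$ by induction. This proves the claim.

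Let $C$ be a directed cycle of $D-F$. Following the rings turns $C$ into a homotopic directed cycle of $D'$. Let $\phi$ be the incidence vector of that cycle. It vanishes on the spokes at vertices outside $C$, so $\zeta_j^\pm\cdot\phi\ge0$ for all $j$ and both signs. If $[\phi]\in L_j$, these two inequalities give $h_j([\phi])=0$, that is, $[\phi]\in L_{j+1}$. Hence $[\phi]=0$.

The directed cycles of a strongly connected digraph span its cycle space. So every closed walk in a strong component of $D-F$, directed or not, is null-homologous. A regular neighborhood of the component therefore contains no two closed curves with intersection number 1. It has genus 0, so the component is planar.

Now suppose that $y$ sums to less than 1 on $C$. By (H3), $\phi$ is the potential difference of some $\pi$ in $G$. This function is nondecreasing along the edges of $G_F$. So it is constant on $M$, and we take this constant to be 0. For each vertex $v$ outside $C$, $\pi$ has the same value on $v$ and on all faces at $v$. Since $\phi$ is positive on a cross edge, $\pi$ is nonzero on some face.

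Suppose first that $\pi$ is negative on some face. Let $P$ be the set of nodes where $\pi<0$. No edge of $G$ enters $P$, and $P$ misses $M$. Call a connected component of $G[P]-H_1$ a *block* if it contains a face.

Let $W$ be the set of faces of a block. No arc of $N(H_1)$ enters $W$. Every item split by $W$ in $N(H_1)$ is a vertex of $C$. So (R2) forces $W$ to meet $A$. As $W$ misses $M$, it contains the head of a cross edge in $H_1$. The tail of that edge is a face in $P$, and so lies in a block.

Trace such edges backwards until a block repeats. Joining them by undirected paths inside the blocks gives a circulation $\xi$ supported in $P$. On $H_1$ it is nonnegative and not identically zero. The cuts are nonnegative and their supports have union $H_1$, so $\xi\cdot\psi>0$ for some cut $\psi$. Thus $[\xi]\ne0$. But $\xi$ avoids $M$, contradicting (H4).

If instead $\pi$ is positive on some face, let $P$ be the set where $\pi>0$. No edge leaves $P$, and the same argument applies with $Z$ in place of $A$. ∎

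## 5. Routing

This section proves the following theorem. It makes no use of an embedding.

**Theorem 5.1.** Fix $q$ and $\epsilon>0$. Given a routing problem that has $q$ pairs and has an integral solution, in polynomial time we can find a solution costing at most $1+\epsilon$ times the best integral solution.

Section 5.1 defines the subproblems. Section 5.2 shows how to divide one along a chain of cuts. Section 5.3 gives the recursion. For the analysis, fix an optimum integral solution $F^\circ$.

### 5.1. Cells

We restrict a network to a point set $X$ by keeping the arcs inside $X$ and intersecting each clique with $X$. Call $N_{q+1}$ the *base network*.

Let $x$ be a nonnegative item function. A set $A\subseteq X$ *supplies* a point $f$ *in $X$* if the following holds in the base network restricted to $X$: every $W\subseteq X-A$ containing $f$ is entered by an arc, or splits items of total $x$-value at least 1. Three properties follow directly.

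- The relation depends only on $\min\{x,1\}$, and it persists when $X$, $A$ or $x$ grows.
- If $A$ supplies every point of $A'$, and $A'$ supplies $f$, then $A$ supplies $f$.
- For $x=1_F$, the relation says that there is an $F$-path from $A$ to $f$ in $X$.

A *requirement* $(A,\Pi)$ on $X$ consists of a set $A\subseteq X$ of *sources* and a set $\Pi$ of ordered pairs in $X$. The function $x$ *meets* it if, in $X$, the set $A$ supplies every point and the first point of each pair supplies the second. A *reverse requirement* is a requirement for the base network with its arcs reversed.

A *demand* on $X$ is an integral vector $b$ on $X$, extended by zeros when needed. An item set $F$ *routes* $b$ in a network if some multiset of $F$-steps has net inflow $b$. It routes $b$ *simply* if the multiset can be chosen to use each item at most once.

A *cell of stage $i$*, for $1\le i\le q+1$, consists of a point set $U$, item costs $c$, a requirement, a reverse requirement, and demands $b_i,\dots,b_q$, all on $U$. When we discuss a cell, all networks are restricted to $U$. The *size* of the cell is the least positive integer that bounds each $\|b_m\|_1$ and the number of pairs in each requirement.

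A *solution* of the cell is a pair $(F,y)$ such that $y+1_F$ meets both requirements and $F$ routes each $b_m$ in $N_m$. We say that $F^\circ$ *fits* the cell if $1_{F^\circ}$ meets both requirements and $F^\circ$ routes each $b_m$ simply in $N_m$. The *weight* of the cell is the total cost of the items of $F^\circ$ whose clique in $N_i$ meets $U$.

The routing problem is a cell of stage 1 and size at most 2. Its requirements are $(A,\emptyset)$ and $(Z,\emptyset)$, and $b_m$ asks for one unit from $f_m$ to $f'_m$. A shortest $F^\circ$-path uses each item at most once, so $F^\circ$ fits this cell.

### 5.2. Dividing a cell

Consider a cell of stage $i\le q$ with requirement $(A,\Pi)$. A *chain* is a sequence $\emptyset=X_0\subset X_1\subset\dots\subset X_r=U$ such that no arc of $N_i$ leaves any $X_j$. The same then holds in all later networks. The *slabs* are the sets $Y_j=X_j-X_{j-1}$.

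For $X\subseteq U$ and an item set $B$, let $A(X,B)$ consist of the points of $X$ that belong to $A$, or are heads of base arcs from $U-X$, or lie in the base clique of an item of $B$.

A *labeling* of the chain has the following data.

- Each $X_j$ has item sets $B_j\subseteq S_j$, a set $\Pi_j$ of pairs in $X_j$, and demands $b_m^j$ on $X_j$ for $i\le m\le q$. We require $S_0=S_r=\emptyset$, $\Pi_r=\Pi$ and $b_m^r=b_m$.
- Each $Y_j$ has a set $\Pi'_j$ of pairs in $Y_j$, and demands $\tilde b_m^j$ on $Y_j$.
- There is a *mirror copy* of the data $B_j,\Pi_j,\Pi'_j$. It is defined in the same way for the reverse requirement, using reversed arcs and the chain $U-X_r\subset\dots\subset U-X_0$. That chain has the same slabs, and $U-X_j$ keeps the set $S_j$.

The $j$th *child* is the following cell of stage $i$ on $Y_j$. Its requirement is $(A(Y_j,S_{j-1}\cup S_j),\Pi'_j)$, and its reverse requirement is the mirror copy of this. Its demands are the $\tilde b_m^j$. Its costs are $c$, except that the items of $S_{j-1}\cup S_j$ cost 0.

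Write $A_j=A(X_j,B_j)$. Let $J_j$ be the digraph on $X_j$ whose edges are the pairs of $\Pi_{j-1}\cup\Pi'_j$ and all $(S_{j-1}\cup S_j)$-steps of the base network inside $X_j$. The labeling is *consistent* if three conditions hold for every $j\ge1$.

- **(C1)** In $J_j$, each pair of $\Pi_j$ is joined by a directed path, each source of the $j$th child is reachable from $A_j$, and each point of $A_{j-1}$ is reachable from $A_j\cup Y_j$.
- **(C2)** The mirror copy of (C1) holds for the slab $Y_j$.
- **(C3)** For each $m$, the set $S_{j-1}\cup S_j$ routes $b_m^j-b_m^{j-1}-\tilde b_m^j$ in $N_m$.

These conditions involve only the data of $X_{j-1}$, $Y_j$ and $X_j$. They can be tested in polynomial time.

**Lemma 5.2.** Given a consistent labeling and solutions of the children with costs $z_1,\dots,z_r$, we obtain a solution of the cell with cost at most $\sum_j\big(c(S_j-S_{j-1})+z_j\big)$.

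**Proof.** Let $F$ be the union of the sets $S_j$ and the children's item sets. Let $y$ be 0 on $F$ and the sum of the children's functions elsewhere. The cost bound is immediate. Summing (C3) over $j$ and adding the children's routings shows that $F$ routes each $b_m$.

We show by induction that $y+1_F$ meets $(A_j,\Pi_j)$ on $X_j$. This is vacuous for $j=0$. In $X_j$, the tail of every edge of $J_j$ supplies its head. So (C1) gives the pairs of $\Pi_j$. It also shows that $A_j$ supplies the sources of the child, and hence all of $Y_j$. Then $A_j$ supplies $A_{j-1}$, and hence all of $X_{j-1}$.

For $j=r$ this is the requirement of the cell. The mirror argument gives the reverse requirement. ∎

**Lemma 5.3.** Suppose $F^\circ$ fits a cell of size $s$ and weight $w$. Let $S_j$ be the set of items of $F^\circ$ that $X_j$ splits in $N_i$, and suppose that every $|S_j|\le k$, where $k\ge1$. Put $s'=(s+2k)(2k+1)$.

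Then the sets $S_j$ extend to a consistent labeling in which each set of pairs has at most $s'$ members and each demand has norm at most $s'$. Moreover $F^\circ$ fits every child, and the children have total weight at most $w-c(\bigcup_jS_j)$.

**Proof.** *Demands.* Take a simple routing of $b_m$ by $F^\circ$. Let $b_m^j$ be the net inflow of its steps inside $X_j$, and $\tilde b_m^j$ that of its steps inside $Y_j$. A step between $X_{j-1}$ and $Y_j$ is an arc or uses an item of $S_{j-1}$. This gives (C3). At most $k$ steps leave any $X_j$, so at most $k+s/2$ enter it. Thus all the new demands have norm at most $2s+4k\le s'$. The demands of the children are routed simply.

*Requirements.* Work in the base network with $F^\circ$-steps. For each pair of $\Pi$ choose a shortest path, and call these the *pair paths*.

Grow a spanning forest from the roots $A$ by breadth-first search. The first point scanned in the clique of $v\in F^\circ$ is the *entry* of $v$. Every forest step that uses $v$ starts at its entry. Let $O(v)$ be the forest path from $A$ to the entry of $v$. Items with an empty base clique are ignored in this part of the proof. Each pair path and each $O(v)$ uses an item at most once.

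A *piece* of a path in a set is a maximal subpath inside that set. Define the data as follows.

- $B_j$ consists of the items of $S_j$ whose entry is outside $X_j$.
- $\Pi_j$ records the two ends of each piece in $X_j$ of the pair paths and of the paths $O(v)$, $v\in S_j$.
- $\Pi'_j$ records the two ends of each piece in $Y_j$ of the pair paths and of the paths $O(v)$, $v\in S_{j-1}\cup S_j$.

Each path leaves $X_j$ at most $k$ times. Between two of its pieces in $Y_j$ it leaves $X_{j-1}$ or $X_j$. So it has at most $2k+1$ pieces in $X_j$ or in $Y_j$, and the bound $s'$ follows.

If a forest path ends in $X_j$, its last piece in $X_j$ starts in $A_j$. If it ends in $Y_j$, its last piece in $Y_j$ starts at a source of the child. In particular $1_{F^\circ}$ meets the child's requirement.

Let $P$ be a pair path or a path $O(v)$ with $v\in S_{j-1}\cup S_j$. We claim that every piece of $P$ in $X_{j-1}$ is recorded in $\Pi_{j-1}$. Only the case $v\in S_j-S_{j-1}$ needs proof. Here the clique of $v$ misses $X_{j-1}$, so $P$ ends outside $X_{j-1}$. Each piece in $X_{j-1}$ is thus followed by a step leaving $X_{j-1}$. That step uses some $v'\in S_{j-1}$ and starts at the entry of $v'$. So the piece is the last piece of $O(v')$, proving the claim.

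It follows that the ends of every piece of $P$ in $X_j$ are joined in $J_j$. This gives the first part of (C1).

For the second part, consider a source of the child. If it belongs to $A$ or is the head of an arc from $U-Y_j$, it lies in $A_j$, since no arc leaves $X_{j-1}$. Otherwise it lies in the clique of some $v\in S_{j-1}\cup S_j$. If the entry of $v$ is outside $X_j$, then $v\in B_j$ and the source lies in $A_j$. If the entry is in $X_j$, the last piece of $O(v)$ in $X_j$ leads to it from $A_j$, and one more step reaches the source.

For the third part, a point of $A_{j-1}-A$ is reached in one step from outside $X_{j-1}$. The step is an arc, or starts at the entry of an item of $B_{j-1}$. If it starts in $Y_j$, it is an edge of $J_j$. Otherwise the point lies in $A_j$.

The mirror construction gives (C2) and the children's reverse requirements.

*Weights.* If an item of $F^\circ$ is outside $\bigcup_jS_j$, its clique in $N_i$ meets at most one slab. An item inside this union belongs to $S_{j-1}\cup S_j$ whenever its clique meets $Y_j$. So it contributes to the weight of no child. ∎

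### 5.3. The Routing Procedure

Put $\lambda=\lceil2q/\epsilon\rceil$. The *Routing Procedure* takes a cell, of stage $i$ and size $s$, and an integer $\ell$ with $0\le\ell\le\lambda$. It returns a solution or reports failure. The first call is on the given routing problem with $\ell=\lambda$.

*Base Step.* If $i=q+1$, find a minimum-cost $y$ meeting both requirements and return $(\emptyset,y)$. This is a linear program whose constraints can be separated by minimum cut computations. Fail if it is infeasible.

*Pay Step.* Find a minimum-cost routing of $b_i$ in $N_i$, where an arc costs 0 and each step through an item $v$ costs $c(v)$. Fail if there is none. Let $\mu$ be its cost and $\pi$ an optimum dual potential. Thus $\pi$ does not increase along an arc, $\pi$ varies by at most $c(v)$ on the clique of $v$, and $b_i\cdot\pi=\mu$.

Delete $b_i$ from the cell, and call the procedure on the resulting cell of stage $i+1$ with parameter $\lambda$. Adding the items of the routing to the result gives the first candidate.

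*Divide Step.* Skip this step if $\ell=0$. Put $k=\lambda s$ and $s'=(s+2k)(2k+1)$. Consider all chains of level sets $X_\theta=\{f\in U\mid\pi(f)\le\theta\}$, and all their consistent labelings within the bounds $k$ and $s'$ of Lemma 5.3. Solve each child recursively with parameter $\ell-1$. Choose the labeled chain that minimizes the bound of Lemma 5.2. This gives the second candidate.

*Return Step.* Return the cheaper candidate, or fail if there is none. ∎

The Divide Step is a shortest-path computation in an acyclic digraph. A node is a level set together with its data. An edge joins a level set to a larger one, and carries slab data satisfying (C1)–(C3). Its length is the corresponding term in Lemma 5.2. For constant $s$ this digraph has polynomial size.

The recursion has depth at most $q(\lambda+1)+1$. Each call bounds the sizes of its children by a function of its own size and $\lambda$. So all sizes are constant, and the total time is polynomial.

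Put $\alpha_i=1+2(q+1-i)/\lambda$.

**Lemma 5.4.** Suppose $F^\circ$ fits a cell of stage $i$ and weight $w$. If $i=q+1$, the procedure returns a solution of cost at most $w$. If $i\le q$, it returns a solution of cost at most
$$\Big(\alpha_{i+1}+\frac1\lambda+\frac1{\ell+1}\Big)w .$$
In particular, for $\ell=\lambda$ the cost is at most $\alpha_iw$.

**Proof.** For $i=q+1$, the items counted in $w$ give a feasible $y$. For $i\le q$ we use induction along the recursion.

Let $n_\theta$ be the number of items of $F^\circ$ that $X_\theta$ splits in $N_i$. An item $v$ is split for an interval of values $\theta$ of length at most $c(v)$. Hence $\int n_\theta\,d\theta\le w$. No arc leaves $X_\theta$, and $F^\circ$ routes $b_i$ simply, so $b_i(U-X_\theta)\le\min\{n_\theta,s\}$. Since $b_i(U)=0$,
$$\mu=\int b_i(U-X_\theta)\,d\theta\le\int\min\{n_\theta,s\}\,d\theta\le w. \tag{2}$$

Passing to stage $i+1$ does not increase the weight. So the first candidate costs at most $\mu+\alpha_{i+1}w$. This suffices if $\mu\le(1/\lambda+1/(\ell+1))w$, which by (2) always holds when $\ell=0$.

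Suppose then that $\ell\ge1$ and $\mu$ is larger. Take the chain of all level sets with $n_\theta\le k$; it includes $\emptyset$ and $U$. Let $\sigma$ be the total cost of the items of $F^\circ$ split by its members. These level sets contribute at most $\sigma$ to the last integral in (2). Every other level set has $s<n_\theta/\lambda$, so together the others contribute at most $w/\lambda$. Thus
$$\sigma\ge\mu-\frac w\lambda\ge\frac w{\ell+1}.$$
By Lemmas 5.2 and 5.3 and induction, the second candidate costs at most
$$\sigma+\Big(\alpha_{i+1}+\frac1\lambda+\frac1\ell\Big)(w-\sigma)\le\Big(\alpha_{i+1}+\frac1\lambda\Big)w+\frac{w-\sigma}{\ell}.$$
The last term is at most $w/(\ell+1)$, as required. ∎

The first call has $w\le c(F^\circ)$, and $\alpha_1\le1+\epsilon$. This proves Theorem 5.1.

## 6. The overall algorithm

This section combines the preceding results.

**Proof of Theorem 1.2.** Run the Main Routine for all guesses. Among the candidates $F$ for which every strong component of $D-F$ is planar, return one minimizing $c(F)+\tau^*(D-F)$. Each guess requires a constant number of polynomial-time computations, so the total time is polynomial.

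Consider the guesses of Lemma 4.1, and note that $4d\omega t\le\epsilon\tau/4$. By Theorem 5.1, the Route Step finds a solution of modified cost at most $(1+\epsilon/4)\,c(F^\circ-S)$. Adding $S$ costs $c(S)$. By Lemmas 3.2(b) and 3.3(i), the Complete Step adds at most $4d\omega t$. By Lemma 4.2 the candidate has planar strong components, and $y$ is a fractional feedback vertex set of $D-F$. Therefore
$$c(F)+\tau^*(D-F)\le\Big(1+\frac\epsilon4\Big)c(F^\circ)+\frac{\epsilon\tau}4\le\Big(1+\frac\epsilon4\Big)^2\tau+\frac{\epsilon\tau}4\le(1+\epsilon)\tau .\qquad∎$$

**Proof of Theorem 1.1.** Assume $\epsilon\le1$. Subdivide each edge by a vertex that carries its cost. Give each original vertex a cost greater than twice the sum of all edge costs. The resulting digraph $D$ has genus at most $g$, and $\tau(D)$ is the minimum cost of a feedback arc set.

Apply Theorem 1.2. Since $c(F)\le2\tau(D)$, the set $F$ contains no original vertex. So it corresponds to a set of edges, and we delete them. In a fractional solution, the value on an original vertex can be moved onto all remaining edges at no extra cost. Hence $\tau^*(D-F)$ is the sum of the fractional feedback arc set values of the remaining strong components.

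These components are planar. By the weighted Lucchesi–Younger Theorem and planar duality, a planar digraph has a feedback arc set whose cost equals the fractional optimum [LY; Sc03, Ch. 55]. A dijoin algorithm finds one in polynomial time [F, Ga]. These sets, together with the deleted edges, form a feedback arc set of cost $c(F)+\tau^*(D-F)\le(1+\epsilon)\tau(D)$. ∎

**Corollary 6.1.** For every fixed $g$ and $\epsilon>0$, minimum-cost feedback vertex set in digraphs of genus at most $g$ has a polynomial-time $(2.4+\epsilon)$-approximation.

**Proof.** In a planar digraph, the primal-dual algorithm of [BY] finds a feedback vertex set of cost at most $2.4\,\tau^*$. Apply Theorem 1.2 with accuracy $\epsilon/2.4$, and run that algorithm on each strong component of $D-F$. ∎
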